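# A SHORT PROOF OF ACTIVE SET IDENTIFICATION FOR LINEARLY CONSTRAINED MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the active set identification theorem of Lewis and Torczon. The setting is a continuously differentiable objective on a polyhedron and a convergent feasible sequence. Along the sequence, the projection of the negative gradient onto an $\varepsilon_k$-tangent cone is assumed to tend to zero, as is $\varepsilon_k$. The theorem says that projecting the iterates onto the faces given by their working sets eventually makes active every constraint that has a positive multiplier at the limit. Our proof obtains one linear inequality by passing to a limit and evaluates it at one direction. It uses no constraint qualification and no earlier identification theorem. The same inequality gives the other general identification results of Lewis and Torczon. We also include a proof of their application to convergent subsequences of tangentially unsuccessful iterates of generating set search.

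**Key words.** active sets, linear constraints, complementary slackness, degeneracy, generating set search, derivative-free methods.

**AMS subject classifications.** 90C30, 90C56, 65K05

## 1. Introduction.

This note concerns the problem

$$\begin{array}{ll}\text{minimize} & f(x)\\ \text{subject to} & Ax\le b,\end{array}\tag{1.1}$$

with $A\in\mathbb R^{m\times n}$ and $f$ continuously differentiable on the feasible region. Lewis and Torczon [10] showed how to recover constraints active at a Karush–Kuhn–Tucker (KKT) point $x_\star$ from feasible iterates $x_k\to x_\star$ that may never touch the boundary. They collect the constraints within a distance $\varepsilon_k\to0$ of $x_k$ into a working set, and project $x_k$ to a feasible point $\hat x_k$ at which all these constraints are active.

Their main result [10, Theorem 3.8] assumes that the iterates are asymptotically stationary relative to the working sets (Assumption 3.1 below). It concludes that every constraint with a positive multiplier is eventually active at $\hat x_k$. If $-\nabla f(x_\star)$ lies in the relative interior of the normal cone, the whole active set is found, and if $x_\star$ is also a vertex, then eventually $\hat x_k=x_\star$. Generating set search (GSS) supplies such sequences without evaluating derivatives.

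The proof in [10] has two stages. The first shows that the projected gradient at $\hat x_k$ tends to zero. The second applies three identification results of Burke and Moré [1, 2], which extend work of Calamai and Moré [3]. The shortest published treatment of the second stage that we know is that of Drusvyatskiy and Lewis [4, Examples 2.10 and 4.3]. It needs a convergent sequence of normal vectors at the points $\hat x_k$. It then uses the decomposition of the graph of the normal cone map into finitely many polyhedra to place $\hat x_k$ in the face exposed by $-\nabla f(x_\star)$, and describes that face by multipliers.

We avoid the two stages altogether. A passage to the limit shows that, for large $k$,

$$-\nabla f(x_\star)^Td\le0\quad\text{whenever } a_j^Td\le 0\text{ for all $j$ in the working set},$$

where $a_j^T$ is row $j$ of $A$. The direction $d=x_\star-\hat x_k$ qualifies. For this direction the left-hand side is the sum of the slacks at $\hat x_k$, weighted by the multipliers at $x_\star$. Hence each slack with a positive weight is zero. The argument involves neither gradients nor normal vectors at $\hat x_k$, and it needs no polar decomposition, theory of faces, or even Farkas' lemma. The convergence of the projected gradients, which was the first stage in [10], becomes a side result.

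Both ingredients are known. Passing to the limit along a recurring working set is the device used for [10, Theorem 3.4]. Lewis and Wright [9] obtain a related conclusion for nonlinear constraints under the Mangasarian–Fromovitz condition. The weighted sum of slacks is ordinary complementary slackness, and the description of exposed faces by multipliers appears in [2] and [4, Example 4.3]. Our contribution is to join the two directly. Recent work on derivative-free identification [8] allows nonlinear constraints, but assumes linear independence and strict complementarity, neither of which is required for identifying positive multipliers here.

Section 2 fixes notation. Section 3 proves the general results. The complete proof of the main theorem consists of identity (2.1), Proposition 3.2, and the proof of Theorem 3.4. Sections 4 and 5 treat GSS.

## 2. Notation.

Write $\Omega=\{x\mid Ax\le b\}$, and let $\|\cdot\|$ be the Euclidean norm. As in [10], the rows $a_j^T$ are nonzero. The slack in constraint $j$ is $s_j(x)=b_j-a_j^Tx$. For $x\in\Omega$ and $\varepsilon\ge0$, the *active set* and the *working set* are

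$$\mathcal A(x)=\{j\mid s_j(x)=0\},\qquad I(x,\varepsilon)=\{j\mid s_j(x)\le\varepsilon\|a_j\|\}.$$

An index set $J$ determines two cones,

$$N_J=\Big\{\sum_{j\in J}c_ja_j\ \Big|\ c_j\ge0\Big\},\qquad T_J=\{d\mid a_j^Td\le0\text{ for all }j\in J\},$$

with $N_\emptyset=\{0\}$. The $\varepsilon$-normal and $\varepsilon$-tangent cones $N(x,\varepsilon)$ and $T(x,\varepsilon)$ correspond to $J=I(x,\varepsilon)$. The normal and tangent cones $N(x)$ and $T(x)$ correspond to $J=\mathcal A(x)$.

The projection of $v$ onto a closed convex cone $K$ is written $[v]_K$. We use only one property of it, which is familiar from [3]:

$$\|[v]_K\|=\max\{v^Td\mid d\in K,\ \|d\|\le1\}.\tag{2.1}$$

To verify this, let $p=[v]_K$, so that $(v-p)^T(w-p)\le0$ for all $w\in K$. Taking $w=p+d$ gives $v^Td\le p^Td\le\|p\|$ for each $d$ in (2.1). Taking $w=0$ gives $v^Tp\ge\|p\|^2$. So the value $\|p\|$ is attained at $d=p/\|p\|$, or at $d=0$ if $p=0$.

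## 3. Results concerning active set identification.

Our hypothesis is exactly that of [10].

**Assumption 3.1.** *The function $f$ is continuously differentiable on $\Omega$. For $k$ in an infinite set $\mathcal K\subseteq\mathbb N$, the points $x_k\in\Omega$ and the numbers $\varepsilon_k,\eta_k\ge0$ satisfy*

$$\|[-\nabla f(x_k)]_{T(x_k,\varepsilon_k)}\|\le\eta_k.$$

*Along $\mathcal K$ we have $x_k\to x_\star\in\Omega$, $\varepsilon_k\to0$, and $\eta_k\to0$.*

Throughout this section, iteration indices belong to $\mathcal K$. We abbreviate

$$I_k=I(x_k,\varepsilon_k),\qquad \mathcal A_\star=\mathcal A(x_\star),\qquad g=-\nabla f(x_\star).$$

A *multiplier* is any vector $\lambda$ with

$$g=\sum_{j\in\mathcal A_\star}\lambda_ja_j,\qquad\lambda_j\ge0,\tag{3.1}$$

and $x_\star$ is a KKT point if a multiplier exists.

**Proposition 3.2.** *Under Assumption 3.1, for all sufficiently large $k$ we have $I_k\subseteq\mathcal A_\star$ and*

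$$g^Td\le0\quad\text{for all }d\in T_{I_k}.\tag{3.2}$$

*Proof.* There are finitely many index sets, so once $k$ is large, $I_\ell=I_k$ for infinitely many $\ell$. Fix $j\in I_k$ and $d\in T_{I_k}$. For these $\ell$, the definition of $I_\ell$ and (2.1) give, respectively,

$$0\le s_j(x_\ell)\le\varepsilon_\ell\|a_j\|,\qquad-\nabla f(x_\ell)^Td\le\eta_\ell\|d\|.$$

Letting $\ell\to\infty$ gives $s_j(x_\star)=0$ and $g^Td\le0$. ∎

We first record what this says about the working sets themselves. The next theorem is [10, Theorems 3.3 and 3.4]; it is not used in the proof of the main theorem. For $i\in\mathcal A_\star$, let $\Pi_i$ be the orthogonal projector onto the vectors orthogonal to every $a_j$ with $j\in\mathcal A_\star\setminus\{i\}$. Let $\mathcal E$ be the set of constraints active at every point of $\Omega$.

**Theorem 3.3.** *Under Assumption 3.1, $x_\star$ is a KKT point. For all sufficiently large $k$ and every multiplier $\lambda$:*

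1. *$g\in N(x_k,\varepsilon_k)$;*
2. *$[g]_{T_{\mathcal A_\star\setminus J}}=0$ for every $J\subseteq\mathcal A_\star$ disjoint from $I_k$;*
3. *$\lambda_i\Pi_i(a_i)=0$ for every $i\in\mathcal A_\star\setminus I_k$;*
4. *$I_k=\mathcal A_\star$, provided $\lambda_i>0$ and $\Pi_i(a_i)\ne0$ for every $i\in\mathcal A_\star\setminus\mathcal E$.*

*Proof.* Take $k$ as in Proposition 3.2. Farkas' lemma [5] states that $v\in N_J$ if and only if $v^Td\le0$ for all $d\in T_J$. So (3.2) is Part 1. Since $I_k\subseteq\mathcal A_\star$, a multiplier exists.

In Part 2 we have $I_k\subseteq\mathcal A_\star\setminus J$. Thus (3.2) holds for all $d\in T_{\mathcal A_\star\setminus J}$, and (2.1) gives the claim.

For Part 3, take $d=\Pi_i(a_i)$. It is orthogonal to $a_j$ for all $j\in\mathcal A_\star\setminus\{i\}$, a set that contains $I_k$. Hence (3.2) and (3.1) give $0\ge g^Td=\lambda_i\|d\|^2$, so $\lambda_id=0$.

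Part 4 follows from Part 3 and the inclusions $\mathcal E\subseteq I_k\subseteq\mathcal A_\star$. ∎

In degenerate problems the working set can omit constraints with positive multipliers. The pyramid example of [10] shows this. Its constraint normals are

$$a_1=(1,1,1)^T,\quad a_2=(-\tfrac12,\tfrac12,1)^T,\quad a_3=(-1,-1,1)^T,\quad a_4=(\tfrac12,-\tfrac12,1)^T,$$

with all $b_j=1$ and $g=(0,0,1)^T$. Approaching the apex along the axis, one can have $I_k=\{1,3\}$ for all $k$, although $g=\frac12(a_2+a_4)$. But $s_2+s_4=s_1+s_3$ identically. So at any feasible point where constraints 1 and 3 are active, constraints 2 and 4 are active too. The proof of the main theorem is this observation in general form.

Define

$$F_k=\{y\in\Omega\mid s_j(y)=0\text{ for all }j\in I_k\}.$$

Let $\hat x_k$ be the point of $F_k$ nearest to $x_k$, with $\hat x_k=x_k$ if $F_k$ is empty. This is the auxiliary sequence of [10], and the following is their Theorem 3.8.

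**Theorem 3.4 (main theorem).** *Under Assumption 3.1, the following hold for all sufficiently large $k$.*

1. *If $g$ is in the relative interior of $N(x_\star)$, then $\mathcal A(\hat x_k)=\mathcal A_\star$. If moreover $N(x_\star)$ has nonempty interior, then $\hat x_k=x_\star$.*
2. *For every multiplier $\lambda$, each constraint $j$ with $\lambda_j>0$ is active at $\hat x_k$.*

*Proof.* Take $k$ as in Proposition 3.2. Then $x_\star\in F_k$, so $\hat x_k\in F_k$ and

$$\|\hat x_k-x_k\|\le\|x_\star-x_k\|.\tag{3.3}$$

Put $d=x_\star-\hat x_k$. For $j\in\mathcal A_\star$ we have $a_j^Td=s_j(\hat x_k)\ge0$, and this is zero for $j\in I_k$. So $d\in T_{I_k}$, and (3.2) gives

$$0\ \ge\ g^Td\ =\ \sum_{j\in\mathcal A_\star}\lambda_j\,s_j(\hat x_k).\tag{3.4}$$

All terms in the sum are nonnegative, so all are zero. This is Part 2.

If $g$ is in the relative interior of $N(x_\star)$, then $g-t\sum_{j\in\mathcal A_\star}a_j\in N(x_\star)$ for some $t>0$. Thus there is a multiplier with every $\lambda_j\ge t$, and Part 2 gives $\mathcal A_\star\subseteq\mathcal A(\hat x_k)$. The reverse inclusion holds for large $k$ because $\hat x_k\to x_\star$ by (3.3). If $N(x_\star)$ also has nonempty interior, the $a_j$ with $j\in\mathcal A_\star$ span $\mathbb R^n$. Each satisfies $a_j^Td=s_j(\hat x_k)=0$, so $d=0$. ∎

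The derivation of (3.4) used only that $\hat x_k\in F_k$. Part 2 therefore holds at every point of $F_k$, however far from $x_\star$.

When $\varepsilon_k=0$ we have $I_k=\mathcal A(x_k)$ and $\hat x_k=x_k$. In this case Theorem 3.4 consists of precisely the implications from [1, 2] on which the proof in [10] relies. They have thus been proved here along with the theorem.

The remaining general result, [10, Theorem 3.7], is also a consequence of (3.2).

**Corollary 3.5.** *Under Assumption 3.1, $\|\hat x_k-x_k\|\to0$, and for all sufficiently large $k$,*

$$\|[-\nabla f(\hat x_k)]_{T(\hat x_k)}\|\le\|\nabla f(\hat x_k)-\nabla f(x_\star)\|.$$

*In particular, the left-hand side tends to zero.*

*Proof.* By (3.3), $\|\hat x_k-x_k\|\to0$ and $\hat x_k\to x_\star$. For large $k$ we have $I_k\subseteq\mathcal A(\hat x_k)$, so (3.2) applies to every $d\in T(\hat x_k)$. It gives

$$-\nabla f(\hat x_k)^Td\le(\nabla f(x_\star)-\nabla f(\hat x_k))^Td.$$

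Now use (2.1). ∎

## 4. Generating set search for linearly constrained minimization.

For completeness we verify that GSS produces sequences satisfying Assumption 3.1. The arguments in this section are standard ones, credited below.

### 4.1. The algorithm.

We describe [10, Algorithm 4.1], with its termination test removed. The constants are $\alpha>0$, $f_{\rm typ}\ne0$, $\varepsilon_{\max}>0$, $\Delta_{\max}<\infty$, $0<\theta_{\max}<1$, and $1\le\phi_{\max}<\infty$. The method starts from $x_0\in\Omega$ and $0<\Delta_0\le\Delta_{\max}$. Iteration $k$ uses

$$\varepsilon_k=\min\{\varepsilon_{\max},\Delta_k\},\qquad\alpha_k=\alpha\max\{|f_{\rm typ}|,|f(x_k)|\}.$$

Its search directions include a finite *core set* $\mathcal G_k$ of unit vectors generating $T(x_k,\varepsilon_k)$. The core sets are subject to the following requirement, which is [10, Condition 4.1].

**Condition 4.1.** *There is a constant $\kappa_{\min}>0$ such that, for every $k$ and every $v$ with $[v]_{T(x_k,\varepsilon_k)}\ne0$, some $d\in\mathcal G_k$ satisfies*

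$$v^Td\ge\kappa_{\min}\|[v]_{T(x_k,\varepsilon_k)}\|.$$

The trial point along a search direction $d$ is $x_k+td$, where $t$ is the largest number in $[0,\Delta_k]$ that keeps the point feasible. It is *acceptable* if its objective value is less than $f(x_k)-\alpha_k\Delta_k^2$. Each iteration has one of two outcomes.

- *Success.* An acceptable trial point becomes $x_{k+1}$, and $\Delta_{k+1}=\min\{\Delta_{\max},\phi_k\Delta_k\}$ with $1\le\phi_k\le\phi_{\max}$.
- *Failure.* Then $x_{k+1}=x_k$ and $\Delta_{k+1}=\theta_k\Delta_k$ with $0<\theta_k\le\theta_{\max}$. This is permitted only if no core trial point is acceptable.

An iteration at which no core trial point is acceptable is called *tangentially unsuccessful*, and $\mathcal U_T$ denotes the set of such iterations. It contains all failures, and may contain successes along directions outside $\mathcal G_k$.

### 4.2. Stationarity results.

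The first result contains [10, Theorem 4.3], since $\{f(x_k)\}$ is nonincreasing. We replace the counting argument given there by a summation of the kind used by Gratton, Royer, Vicente, and Zhang [6].

**Theorem 4.2.** *If $\{f(x_k)\}$ is bounded below, then $\sum_k\Delta_k^2<\infty$ and $\mathcal U_T$ is infinite.*

*Proof.* Let $c=\phi_{\max}^2/(\alpha|f_{\rm typ}|)$. At every iteration,

$$\Delta_{k+1}^2\le\theta_{\max}^2\Delta_k^2+c\,\big(f(x_k)-f(x_{k+1})\big).$$

Indeed, both terms on the right are nonnegative. The first bounds $\Delta_{k+1}^2$ after a failure, and the second does so after a success. Summing over $k=0,\dots,p$ gives

$$(1-\theta_{\max}^2)\sum_{k=0}^p\Delta_k^2\le\Delta_0^2+c\,\big(f(x_0)-\inf_kf(x_k)\big).$$

Hence the series converges and $\Delta_k\to0$. Only failures reduce $\Delta_k$, so there are infinitely many of them. ∎

The second result is the mean value estimate of [7] and [10, Theorem 4.2], written in terms of

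$$\omega_k=\max\{\|\nabla f(y)-\nabla f(x_k)\|\mid y\in\Omega,\ \|y-x_k\|\le\Delta_k\}.$$

**Theorem 4.3.** *Let $f$ be continuously differentiable on $\Omega$ and let Condition 4.1 hold. If $k\in\mathcal U_T$ and $\varepsilon_k=\Delta_k$, then*

$$\kappa_{\min}\|[-\nabla f(x_k)]_{T(x_k,\varepsilon_k)}\|\le\omega_k+\alpha_k\Delta_k.\tag{4.1}$$

*Proof.* Let $d\in\mathcal G_k$. For $j\in I(x_k,\varepsilon_k)$ we have $a_j^Td\le0$. For every other $j$ we have $\Delta_ka_j^Td\le\varepsilon_k\|a_j\|<s_j(x_k)$. So $x_k+\Delta_kd$ is feasible and is the trial point along $d$. It is not acceptable, so by the mean value theorem

$$-\alpha_k\Delta_k^2\le f(x_k+\Delta_kd)-f(x_k)\le\Delta_k\big(\nabla f(x_k)^Td+\omega_k\big).$$

Thus $-\nabla f(x_k)^Td\le\omega_k+\alpha_k\Delta_k$ for every $d\in\mathcal G_k$. If the projection in (4.1) is nonzero, apply Condition 4.1 with $v=-\nabla f(x_k)$. Otherwise (4.1) is trivial. ∎

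If $\nabla f$ is Lipschitz continuous on $\Omega$ with constant $M$, then $\omega_k\le M\Delta_k$, and (4.1) yields [10, Theorem 4.2]. If in addition $\{f(x_k)\}$ is bounded below, then $\{\alpha_k\}$ is bounded and $\Delta_k\to0$. The right-hand side of (4.1) then tends to zero, which gives [10, Theorem 4.4].

## 5. Active set identification properties of GSS.

We can now state the conclusion for GSS. Lipschitz continuity of the gradient is not needed.

**Theorem 5.1.** *Let $f$ be continuously differentiable on $\Omega$, and let $\{x_k\}$ be generated as in Section 4.1 under Condition 4.1. If $x_k\to x_\star$ along an infinite set $\mathcal K\subseteq\mathcal U_T$, then Assumption 3.1 holds. Consequently, all the results of Section 3 apply to this subsequence.*

*Proof.* The limit $x_\star$ is feasible because $\Omega$ is closed. The sequence $\{f(x_k)\}$ is nonincreasing and has a subsequence converging to $f(x_\star)$, so it is bounded. Hence $\{\alpha_k\}$ is bounded, and $\Delta_k\to0$ by Theorem 4.2. In particular, $\varepsilon_k=\Delta_k$ for large $k$.

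Continuity of $\nabla f$ at $x_\star$ gives $\omega_k\to0$ along $\mathcal K$. By (4.1), the numbers $\eta_k=\|[-\nabla f(x_k)]_{T(x_k,\varepsilon_k)}\|$ tend to zero along $\mathcal K$. ∎

## 6. Conclusions.

Under Assumption 3.1, the general identification results of Lewis and Torczon all follow from Proposition 3.2. The main theorem comes from the direction $x_\star-\hat x_k$, and the statement about constraints missing from the working set comes from the direction $\Pi_i(a_i)$.

Linearity of the constraints is essential to the argument. It makes the cone $T_J$ depend only on the index set $J$, and it makes the identity in (3.4) exact. We make no claim about nonlinear constraints.
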